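# Solving Principal Fredholm Eigenvalue Problems for Dissipative Kernels via Wasserstein Gradient Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient flow method of Crucinio and Johansen for Fredholm equations of the second kind takes the eigenvalue as an input, targets a regularized solution, and comes without a convergence rate. We remove these three limitations for the principal eigenproblem of kernels $e^{-c}$ on $\mathbb R^d\times\mathbb R^d$, where $c$ is dissipative, with gradient of linear growth and Hessian of quadratic growth. No symmetry, convexity or weak interaction is assumed. We replace their objective by the Donsker–Varadhan functional and prove that it satisfies a global Polyak–Łojasiewicz inequality in Wasserstein space. This leads to a particle algorithm, driven by Sinkhorn scaling, which recovers the eigenvalue and the eigenfunction. For initial laws with finite entropy and enough moments, its error decays exponentially in time, up to terms which are polynomially small in the particle number and the step size and do not grow with time.

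## 1 Introduction

The homogeneous Fredholm equation of the second kind is
$$
\psi(x)=\lambda K\psi(x),\qquad K\psi(x):=\int_{\mathbb R^d}\mathrm k(x,y)\psi(y)\,\mathrm dy. \tag{1}
$$
Given a positive kernel $\mathrm k$, we seek the principal solution: a number $\lambda_\star>0$ and a positive function $\psi$, both unknown. This problem gives the leading Karhunen–Loève mode of a positive covariance, the stationary or quasi-stationary law of a Markov chain, and the ground state of a transfer operator.

Crucinio and Johansen [7] treat the equation $\pi=\varphi+\lambda K\pi$ on unbounded domains by simulating the Wasserstein gradient flow of a regularized version of $\mathrm{KL}(\pi\,|\,\varphi+\lambda K\pi)$. They prove convergence to the regularized minimizer without a rate, and their discretization bounds hold over a finite time horizon. The value of $\lambda$ must be supplied, and in one experiment it is obtained from the Nyström method. Their paper ends by raising the problem of an unknown $\lambda$, for which it suggests minimizing over $\lambda$ as well.

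This calls for a different functional. When $\varphi=0$, the parameter $\lambda$ only adds $-\log\lambda$ to $\mathrm{KL}(\pi|K\pi)$. Moreover, the first variation of this functional at $\psi$ is $-\lambda_\star\int\mathrm k(x,\cdot)\,\mathrm dx$ plus a constant. Thus $\psi$ is a critical point only if $K$ is a multiple of a Markov operator.

Conjugating $K$ by a positive function gives an equivalent eigenproblem. We therefore maximize the functional of [7] over conjugations:
$$
\mathcal J(\pi)=\sup_\sigma\ \mathrm{KL}\big(\pi\,\big|\,e^{\sigma}K(e^{-\sigma}\pi)\big). \tag{2}
$$
This is the classical functional of Donsker and Varadhan [9], and its minimum is $\log\lambda_\star$. Our results concern its gradient flow. Under growth and dissipativity conditions on $-\log\mathrm k$ (Assumption 1), we prove the following.

- $\mathcal J$ satisfies a global Polyak–Łojasiewicz (PL) inequality (Theorem 1). Its gradient flow therefore converges exponentially fast from any initial law with finite entropy and second moment, with no regularization. For strongly log-concave kernels the constant is explicit, independent of $d$, and attained in a Gaussian example.
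- A time-discretized particle system inherits this rate, up to an arbitrarily small loss, with an error bound uniform in time (Theorem 2). It gives estimators of $\lambda_\star$ and $\psi$ (Proposition 3). When a moment condition holds at all orders and $d\ge4$, the Wasserstein error due to using $N$ particles is $N^{-1/d+o(1)}$, which is the best possible exponent.

Exponential convergence of mean-field Langevin dynamics is known for convex energies [4, 15], but here only the sum of the energy and the negative entropy is convex. The closest result is that of Chizat, Colombo and Fernández-Real [5], who treat convex sums of this kind and propose an approximate Fisher information related to $\mathcal J$. Under strong convexity relative to entropy, they obtain exponential rates on the torus. On $\mathbb R^d$ they obtain superpolynomial rates, provided the drift is a bounded perturbation of a fixed linear one. In our problem the interaction part of the drift is unbounded, already for Gaussian kernels.

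Recent results transfer PL inequalities to particle systems for pairwise interactions [19], on the torus [8], or when the non-convex part of the energy depends on finitely many moments [14]. They take the PL inequality as a hypothesis, and our energy is of none of these types. Langevin particles with a Sinkhorn drift appear in [6]. Feynman–Kac methods [21] approximate principal eigenfunctions by a different mechanism, based on sampling from a Markov kernel and selecting.

The main difficulty is to control mass far from the origin. We lift $\pi$ to a stationary Markov chain, as Hu and Ramanan [12] do for a different equation. Their argument uses a log-Sobolev inequality uniform in the length of the chain, which we do not know under Assumption 1. We work instead on one sufficiently long window. A weighted dilation estimate absorbs the contribution of its two ends, and what remains is compact.

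Section 2 introduces the minimization problem, Section 3 the gradient flow, and Section 4 the particle system. Section 5 gives examples and Section 6 discusses limitations. Proofs are in the appendices.

### 1.1 Notation

We write $\langle x\rangle=(1+|x|^2)^{1/2}$ and $z=(x,y)$. The gradient in the $i$-th argument is $\nabla_i$. Probability measures with finite $p$-th moment form $\mathcal P_p$, with Wasserstein distance $\mathbf W_p$, and $\mathbf T(\mu,\nu)$ is the set of couplings. Measures are identified with their densities. The entropy is $\mathrm H(\pi)=-\int\pi\log\pi$, equal to $-\infty$ if $\pi$ has no density. The space $H^1(\mu)$ consists of the functions which lie in $L^2(\mu)$ together with their weak gradient. Constants $C$ may change from line to line and depend on the kernel, including $d$.

## 2 The Minimization Problem

**Assumption 1.** We have $\mathrm k=e^{-c}$ with $c\in\mathrm C^2(\mathbb R^{2d})$, and there are $\mathtt m,\mathtt L>0$ such that for all $z$:

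(a) $|\nabla c(z)|\le\mathtt L\langle z\rangle$ and $\|\nabla^2c(z)\|\le\mathtt L\langle z\rangle^2$;

(b) $z\cdot\nabla c(z)\ge\mathtt m|z|^2-\mathtt L$.

Integrating along rays gives
$$
e^{-C\langle z\rangle^2}\le\mathrm k(z)\le Ce^{-\mathtt m|z|^2/4}. \tag{3}
$$
Thus $K$ is a Hilbert–Schmidt operator on $L^2(\mathbb R^d)$ with positive kernel. By Jentzsch's theorem [17, Ch. V], its spectral radius $1/\lambda_\star$ is a positive, algebraically simple eigenvalue, and the rest of the spectrum lies in a smaller disc. The corresponding eigenfunctions $\psi$ of $K$ and $\tilde\psi$ of $K^*$ are positive. With the normalization $\int\tilde\psi\psi=1$, set
$$
\pi_\star=\tilde\psi\psi,\qquad \Gamma_\star(x,y)=\lambda_\star\tilde\psi(x)\mathrm k(x,y)\psi(y)\in\mathbf T(\pi_\star,\pi_\star).
$$

For $\pi\in\mathcal P_2$, consider the entropic cost of transporting $\pi$ to itself:
$$
\mathcal G(\pi)=\min_{\Gamma\in\mathbf T(\pi,\pi)}\Big\{\int c\,\mathrm d\Gamma+\mathrm{KL}(\Gamma|\pi\otimes\pi)\Big\}. \tag{4}
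$$
Since $c$ is bounded below and integrable, the minimizer $\Gamma_\pi$ is unique. It is the only coupling of the form
$$
\Gamma_\pi(\mathrm dx,\mathrm dy)=e^{f(x)+g(y)}\mathrm k(x,y)\,\pi(\mathrm dx)\pi(\mathrm dy), \tag{5}
$$
and $f,g\in L^1(\pi)$ [16, Sec. 4]. We define
$$
\mathcal J(\pi)=\mathcal G(\pi)-\mathrm H(\pi),\qquad \mathcal E(\pi)=\mathcal J(\pi)-\log\lambda_\star .
$$
Formula (2) is the dual form of this definition and is not needed below. Note that $\mathcal J$ does not involve the eigenvalue.

**Proposition 1.** Under Assumption 1, $\mathcal J$ is convex on $\mathcal P_2$. Its unique minimizer is $\pi_\star$, with $\mathcal J(\pi_\star)=\log\lambda_\star$ and $\Gamma_{\pi_\star}=\Gamma_\star$. Moreover,
$$
\mathbf W_1(\Gamma_\pi,\Gamma_\star)^2\le C\,\mathcal E(\pi)\qquad\text{for all }\pi\in\mathcal P_2.
$$

*Proof.* See Appendix A. ∎

## 3 A Wasserstein Gradient Flow for $\mathcal J$

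With $(X,Y)\sim\Gamma_\pi$, define
$$
b_\pi(x)=\mathbb E[\nabla_1c(X,Y)\mid X=x]+\mathbb E[\nabla_2c(X,Y)\mid Y=x]. \tag{6}
$$
This is the Wasserstein gradient of $\mathcal G$. By Jensen's inequality, $\|b_\pi\|_{L^p(\pi)}\le C\|\langle\cdot\rangle\|_{L^p(\pi)}$. The dissipation of $\mathcal J$ is
$$
\mathcal D(\pi)=\int|\nabla\log\pi+b_\pi|^2\,\mathrm d\pi
$$
if $\sqrt\pi\in H^1(\mathbb R^d)$, and $+\infty$ otherwise.

**Theorem 1.** Under Assumption 1 there is $\rho>0$ such that
$$
2\rho\,\big(\mathcal J(\pi)-\log\lambda_\star\big)\le\mathcal D(\pi)\qquad\text{for all }\pi\in\mathcal P_2. \tag{7}
$$
If in addition $\nabla^2c\succeq\kappa\,\mathrm{Id}$ with $\kappa>0$, one can take $\rho=2\kappa$.

*Proof.* See Appendix C. ∎

If $\mathrm k$ is a product of a function of $x$ and a function of $y$, then $\mathcal E(\pi)=\mathrm{KL}(\pi|\pi_\star)$ and (7) is the log-Sobolev inequality. Theorem 1 thus extends that inequality from the large deviation rate function of independent samples to that of a Markov chain.

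The gradient flow of $\mathcal J$ is
$$
\partial_t\pi_t=\Delta\pi_t+\nabla\cdot(\pi_tb_{\pi_t}), \tag{8}
$$
which is the Fokker–Planck equation of the McKean–Vlasov SDE $\mathrm dX_t=-b_{\pi_t}(X_t)\,\mathrm dt+\sqrt2\,\mathrm dB_t$. By a solution we mean a distributional solution which is continuous in $\mathcal P_2$.

**Proposition 2.** Let Assumption 1 hold, and let $\pi_0\in\mathcal P_2$ have finite entropy. Every solution of (8) satisfies
$$
\mathcal E(\pi_t)\le e^{-2\rho t}\mathcal E(\pi_0),\qquad \mathbf W_1(\Gamma_{\pi_t},\Gamma_\star)^2\le Ce^{-2\rho t}\mathcal E(\pi_0).
$$
A global solution exists if $\pi_0\in\mathcal P_p$ for some $p>2$.

*Proof.* See Appendix D. ∎

## 4 Particle System

For the empirical measure $\pi^N$ of $x^{1:N}=(x^1,\dots,x^N)$, problem (4) is a matrix scaling problem. There are positive vectors $u,v$, unique up to $(tu,v/t)$, such that
$$
S_{ij}=N^{-1}u_i\,\mathrm k(x^i,x^j)\,v_j
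$$
is doubly stochastic. Sinkhorn's iteration computes them at a cost of $O(N^2)$ per sweep, and we treat them as exact. Then $\Gamma_{\pi^N}=N^{-1}\sum_{i,j}S_{ij}\delta_{(x^i,x^j)}$, and the drift is
$$
b^i(x^{1:N}):=b_{\pi^N}(x^i)=\sum_{j=1}^N\big\{S_{ij}\nabla_1c(x^i,x^j)+S_{ji}\nabla_2c(x^j,x^i)\big\}. \tag{9}
$$

### 4.1 Euler–Maruyama Discretization

Fix a compactly supported Lipschitz probability density $\chi$. It is used only to read off the answer.

**Algorithm 1.** Given $N$, $n_T$, a step size $\gamma$ and an initial law $\pi_0$:

1. Draw $X_0^1,\dots,X_0^N$ independently from $\pi_0$.
2. For $n=0,\dots,n_T-1$, compute the scaling of $X_n^{1:N}$ and set
$$
X_{n+1}^i=X_n^i-\gamma\,b^i(X_n^{1:N})+\sqrt{2\gamma}\,Z_{n+1}^i, \tag{10}
$$
where the $Z_n^i$ are independent standard Gaussian vectors.
3. Compute the scaling of the final particles $X^{1:N}$, normalized when possible by $N^{-1}\sum_i\chi(X^i)u_i=1$. Return
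$$
\hat\lambda=\frac1N\sum_i\chi(X^i)u_iv_i,\qquad \hat\psi(x)=\frac1N\sum_j\mathrm k(x,X^j)v_j. \tag{11}
$$

The error exponents depend on how many moments the dynamics keeps bounded.

**Assumption 2($p$).** There are $\mathtt m_p,\mathtt L_p>0$ such that for all $z=(x,y)$,
$$
\langle x\rangle^{p-2}x\cdot\nabla_1c(z)+\langle y\rangle^{p-2}y\cdot\nabla_2c(z)\ge\mathtt m_p\langle z\rangle^p-\mathtt L_p .
$$

Assumption 1 implies this condition for $p=2+\mathtt m/(4\mathtt L)$ (Lemma 4). The next theorem therefore applies to every kernel satisfying Assumption 1. Let $\Gamma_n^N$ be the optimal coupling for the empirical measure of $X_n^{1:N}$.

**Theorem 2.** Let Assumptions 1 and 2($p$) hold with $p>2$, and put $q=1-2/p$. Let $\pi_0\in\mathcal P_p$ have finite entropy. Fix $0<\rho'<\rho$ and $0<s<\min(1/2,2/d)$. There are $C,\gamma_0>0$ such that for all $N\ge1$, $\gamma\le\gamma_0$ and $n\ge0$,
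$$
\mathbb E\big[\mathbf W_1(\Gamma_n^N,\Gamma_\star)^2\big]\le C\big(e^{-2\rho'n\gamma}+N^{-sq^3}+\gamma^{q^2}\big). \tag{12}
$$

*Proof.* See Appendix E. ∎

If the hypotheses hold for every $p$, the last two terms contribute
$$
N^{-1/\max(d,4)+o(1)}+\gamma^{1/2-o(1)}
$$
to the root mean square error. Since $\pi_\star$ is bounded, every measure with $N$ atoms is at $\mathbf W_1$-distance at least $N^{-1/d}/C$ from it. The exponent of $N$ is thus optimal for $d\ge4$.

### 4.2 Recovering the Eigenpair

Normalize the eigenfunctions by $\int\chi\tilde\psi=\int\tilde\psi\psi=1$.

**Proposition 3.** Let Assumption 1 hold and let $\vartheta\in(0,1)$. There are $C,\varepsilon_0>0$ such that every configuration with $\varepsilon:=\mathbf W_1(\Gamma_{\pi^N},\Gamma_\star)\le\varepsilon_0$ satisfies
$$
|\hat\lambda-\lambda_\star|+\frac1N\sum_i\chi(X^i)\Big|\frac{\psi(X^i)}{\hat\psi(X^i)}-1\Big|\le C\varepsilon^\vartheta .
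$$

*Proof.* See Appendix F. ∎

By Jensen's inequality, this error, truncated at $1$, has mean square at most a constant times the $\vartheta$-th power of the right side of (12).

## 5 Examples

Two observations help in checking the assumptions.

First, let $\sigma\in\mathrm C^2$ have a gradient of linear growth. Replacing $\mathrm k$ by $e^{\sigma(x)}\mathrm k(x,y)e^{-\sigma(y)}$ leaves $\mathcal J$, the particles and $\hat\lambda$ unchanged. It multiplies $\psi$ and $\hat\psi$ by constant multiples of $e^\sigma$. The assumptions need only hold after such a conjugation, which the algorithm does not need to know.

Second, both assumptions are preserved by sums of kernels. For $\mathrm k=\sum_je^{-c_j}$, the gradient $\nabla c$ is a weighted mean of the $\nabla c_j$. The Hessian is the same mean of the $\nabla^2c_j$, minus the covariance of the $\nabla c_j$.

### 5.1 Gaussian Kernels

Let $\mathrm k_a(x,y)=\mathcal N(x;ay,(1-a^2)\mathrm{Id})$ with $0\le a<1$. Conjugating with $\sigma=|x|^2/4$ gives, up to a constant,
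$$
c=\frac{a|x-y|^2}{2(1-a^2)}+\frac{\rho_a}4|z|^2,\qquad \rho_a=\frac{1-a}{1+a}.
$$
Assumption 2($p$) holds for all $p>2$, because $x\mapsto\langle x\rangle^{p-2}x$ is monotone. Theorem 1 gives $\rho=\rho_a$, and this is sharp. For $\pi=\mathcal N(\xi,\mathrm{Id})$ the optimal coupling is a translate of $\Gamma_\star$, so $\mathcal E=\rho_a|\xi|^2/2$ and $\mathcal D=\rho_a^2|\xi|^2$.

The Gaussian test problem of [7] has forcing $(1-\lambda)\mathcal N(0,1)$ and solution $\mathcal N(0,1)$. With the kernel oriented as above, it is the principal eigenproblem of $(1-\lambda)\mathrm k_0+\lambda\mathrm k_a$. It is therefore covered for all $p$.

### 5.2 Karhunen–Loève Expansions

For the squared exponential covariance with weight $e^{-U}$ on $\mathbb R^d$, the kernel is $e^{-|x-y|^2-U(y)}$. After conjugation,
$$
c=|x-y|^2+\tfrac12\big(U(x)+U(y)\big).
$$
Both assumptions hold, for all $p$, if $U\in\mathrm C^2$ has bounded Hessian and $x\cdot\nabla U\ge|x|^2/C-C$. The weight may be multimodal.

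### 5.3 Nonlinear State Space Models

Let $\mathrm k(x,y)=\mathcal N(x;Ay+F(y),\mathrm{Id})$, where $A$ has spectral radius less than $1$ and $F$ is any compactly supported $\mathrm C^2$ map. Take $\sigma(x)=\epsilon\,x^\top Qx$, where $Q-A^\top QA=\mathrm{Id}$. For small $\epsilon>0$, the quadratic form $|x-Ay|^2/2-\sigma(x)+\sigma(y)$ is positive definite. The map $F$ changes $z\cdot\nabla c$ only by $O(\langle x\rangle)$. Hence Assumption 1 holds for these chains, which are in general not reversible.

## 6 Discussion

For kernels satisfying Assumption 1, the principal eigenpair can be computed by a Wasserstein gradient flow with no reference measure, no stabilizing constant and no prior knowledge of the eigenvalue. The convergence rate does not deteriorate with the number of particles.

Several limitations remain. Outside the strongly log-concave case, $\rho$ comes from a compactness argument and is not explicit. The bound (12) depends on the dimension, and we do not prove a Monte Carlo rate for $\hat\lambda$. We do not treat higher eigenfunctions or the uniqueness of solutions of (8). Gaussian kernels with state-dependent variance, such as the last example of [7], generally violate Assumption 1(a).

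## References

1. L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.
2. D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
3. V. Bogachev, N. Krylov, M. Röckner, S. Shaposhnikov. *Fokker–Planck–Kolmogorov Equations*. AMS, 2015.
4. L. Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. *TMLR*, 2022.
5. L. Chizat, M. Colombo, X. Fernández-Real. Convergence of drift-diffusion PDEs arising as Wasserstein gradient flows of convex functions. arXiv:2507.12385.
6. L. Chizat, S. Zhang, M. Heitz, G. Schiebinger. Trajectory inference via mean-field Langevin in path space. *NeurIPS*, 2022.
7. F. R. Crucinio, A. M. Johansen. Solving Fredholm integral equations of the second kind via Wasserstein gradient flows. arXiv:2409.19642.
8. M. G. Delgadino, R. S. Gvalani, M. Rosenzweig. The mean-field limit of the log Sobolev constant. arXiv:2612.41399.
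9. M. D. Donsker, S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. *Comm. Pure Appl. Math.* 28, 1975.
10. S. Eckstein, M. Nutz. Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm. *SIAM J. Math. Anal.* 54, 2022.
11. W. Hebisch, B. Zegarliński. Coercive inequalities on metric measure spaces. *J. Funct. Anal.* 258, 2010.
12. K. Hu, K. Ramanan. An H-theorem for a conditional McKean–Vlasov process related to interacting diffusions on regular trees. arXiv:2412.07710.
13. T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1966.
14. P. Monmarché. Equivalence between $N$-particle log-Sobolev inequalities and non-linear Łojasiewicz inequalities for a class of mean field systems. arXiv:2609.06574.
15. A. Nitanda, D. Wu, T. Suzuki. Convex analysis of the mean field Langevin dynamics. *AISTATS*, 2022.
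16. M. Nutz. *Introduction to Entropic Optimal Transport*. Lecture notes, Columbia University, 2022.
17. H. H. Schaefer. *Banach Lattices and Positive Operators*. Springer, 1974.
18. S. Vempala, A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. *NeurIPS*, 2019.
19. S. Wang. Large-scale concentration and relaxation for mean-field Langevin particle systems. arXiv:2508.16428.
20. J. Weed, F. Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli* 25, 2019.
21. N. Whiteley, N. Kantas. Calculating principal eigen-functions of non-negative integral kernels: particle approximations and applications. *Math. Oper. Res.* 42, 2017.

## Appendix A: Proof of Proposition 1

Throughout the appendices, Assumption 1 holds and we multiply $\mathrm k$ by a constant so that $\lambda_\star=1$. Define the Markov kernels
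$$
P(x,\mathrm dy)=\frac{\mathrm k(x,y)\psi(y)}{\psi(x)}\,\mathrm dy,\qquad \tilde P(y,\mathrm dx)=\frac{\tilde\psi(x)\mathrm k(x,y)}{\tilde\psi(y)}\,\mathrm dx .
$$
They are the two conditional laws of $\Gamma_\star$, and both preserve $\pi_\star$.

### A.1 Auxiliary Result

**Lemma 1.** The function $\psi$ is $\mathrm C^1$ and satisfies
$$
\int|y|^2P(x,\mathrm dy)\le C\langle x\rangle^2,\qquad|\nabla\log\psi(x)|\le C\langle x\rangle,\qquad-x\cdot\nabla\log\psi(x)\ge-C.
$$
The same holds for $\tilde\psi$ and $\tilde P$.

*Proof.* From $\psi=K\psi$, (3) and Assumption 1(a), we get $\psi\in\mathrm C^1$ and
$$
e^{-C\langle x\rangle^2}\le\psi(x)\le Ce^{-\mathtt m|x|^2/4}.
$$
Hence $\int e^{\mathtt m|y|^2/8}P(x,\mathrm dy)\le e^{C\langle x\rangle^2}$, and Jensen's inequality gives the first bound. The second follows from
$$
\nabla\log\psi(x)=-\int\nabla_1c(x,y)\,P(x,\mathrm dy). \tag{13}
$$

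Put $V(x)=-x\cdot\nabla\log\psi(x)$. Integration by parts in $y$ gives $\int(y\cdot\nabla_2c+V(y))P(x,\mathrm dy)=d$. Together with (13), this yields
$$
V(x)=\int\big(z\cdot\nabla c(z)+V(y)\big)P(x,\mathrm dy)-d\ge P(\mathtt m|\cdot|^2+V)(x)-C.
$$
Since $|V|\le C\langle\cdot\rangle^2$, there is $\theta\in(0,1)$ with $\mathtt m|\cdot|^2+V\ge\theta V-C$. Thus $V\ge\theta PV-C$, and by iteration $V\ge\theta^nP^nV-C/(1-\theta)$. The first term tends to zero in $L^1(\pi_\star)$. As $V$ is continuous, the third bound follows. Transposing $\mathrm k$ gives the claims for $\tilde\psi$. ∎

### A.2 Proof of Proposition 1

Let $\pi\in\mathcal P_2$ have finite entropy and let $\Gamma\in\mathbf T(\pi,\pi)$. The function $\log\psi$ has quadratic growth, so $\log\psi(x)-\log\psi(y)$ integrates to zero under $\Gamma$. Therefore
$$
\int c\,\mathrm d\Gamma+\mathrm{KL}(\Gamma|\pi\otimes\pi)-\mathrm H(\pi)=\mathrm{KL}\big(\Gamma\,|\,\pi(\mathrm dx)P(x,\mathrm dy)\big)=\mathrm{KL}(\Gamma|\Gamma_\star)-\mathrm{KL}(\pi|\pi_\star). \tag{14}
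$$
The middle expression is nonnegative and jointly convex in $(\pi,\Gamma)$, and it vanishes at $(\pi_\star,\Gamma_\star)$. This proves convexity, $\min\mathcal J=\mathcal J(\pi_\star)=0$ and $\Gamma_{\pi_\star}=\Gamma_\star$.

Let $F$ be $1$-Lipschitz on $\mathbb R^{2d}$ with $\int F\,\mathrm d\Gamma_\star=0$, so that $|F|\le C\langle z\rangle$. Let $K_t$ have kernel $\mathrm ke^{tF}$ and spectral radius $r_t$. The nonnegativity of (14) used only two-sided Gaussian bounds on the kernel. Applying it to $\mathrm ke^{tF}/r_t$ and the coupling $\Gamma_\pi$ gives
$$
\mathcal E(\pi)\ge t\int F\,\mathrm d\Gamma_\pi-\log r_t .
$$

We claim that $\log r_t\le Ct^2$, uniformly in $F$. Let $K'$ have kernel $\mathrm kF$. Then $\|K'\|\le C$, and $\|K_t-K-tK'\|\le Ct^2$ for $|t|\le1$. Near $K$, the leading eigenvalue is an analytic function of the operator [13, Ch. VII]. Its derivative in the direction $K'$ is $\int\tilde\psi K'\psi=\int F\,\mathrm d\Gamma_\star=0$. This proves the claim for $|t|\le t_0$, with $t_0$ independent of $F$. For $|t|\ge t_0$, use $r_t\le\|K_t\|_{\mathrm{HS}}\le e^{C(1+t^2)}$.

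Optimizing over $t$ gives $(\int F\,\mathrm d\Gamma_\pi)^2\le C\mathcal E(\pi)$. Kantorovich duality yields the stated bound, which also implies that the minimizer is unique. ∎

## Appendix B: Stability of the Drift

We compare two transport problems by lifting them to a common space, an idea related to that of [10].

**Lemma 2.** Let $X,X'$ be random vectors on $(\Omega,\mathbb P)$ with laws $\pi,\pi'\in\mathcal P_2$. Put
$$
\delta^2=\mathbb E|X-X'|^2,\qquad\tau_R=\mathbb E\big[|X|^2\mathbf 1_{|X|>R/2}+|X'|^2\mathbf 1_{|X'|>R/2}\big].
$$
For $1\le R\le R'$, each of the quantities
$$
\mathbb E|b_\pi(X)-b_{\pi'}(X')|^2,\qquad\mathbf W_1(\Gamma_\pi,\Gamma_{\pi'})^2,\qquad\big|\mathcal G(\pi')-\mathcal G(\pi)-\mathbb E[b_\pi(X)\cdot(X'-X)]\big|
$$
is at most $C(R^2R'^2\delta^2+R^2\tau_{R'}+\tau_R)$.

*Proof.* On $\Omega^2$, set $Z=(X(\omega),X(\omega'))$ and $\Lambda=e^{f(X(\omega))+g(X(\omega'))-c(Z)}$, with $f,g$ as in (5). Define $Z',\Lambda'$ from $X'$ in the same way. Unmarked integrals are with respect to $\mathbb P\otimes\mathbb P$.

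Both $\Lambda$ and $\Lambda'$ are densities of couplings of $\mathbb P$ with itself. The law of $Z$ under $\Lambda$ is $\Gamma_\pi$, and that of $Z'$ under $\Lambda'$ is $\Gamma_{\pi'}$. Put $M=\max(|Z|,|Z'|)$. Under either coupling, $|Z-Z'|^2$ has mean $2\delta^2$, and $\langle M\rangle^2\mathbf 1_{M>R}$ has mean at most $C\tau_R$.

Let $\Delta=c(Z')-c(Z)$ and $h^2=\int(\sqrt\Lambda-\sqrt{\Lambda'})^2$. The potentials cancel because the marginals agree, so
$$
4h^2\le\int(\Lambda-\Lambda')\log\frac\Lambda{\Lambda'}=\int\Delta\,(\Lambda-\Lambda').
$$
We have $|\Delta|\le\mathtt L\langle M\rangle|Z-Z'|$. Splitting at $M=R'$ and using the Cauchy–Schwarz inequality bounds the right side by $CR'\delta h+C\tau_{R'}$. Hence
$$
h^2\le C(R'^2\delta^2+\tau_{R'}).
$$
Splitting at $M=R$ gives
$$
\int\Big(\int\langle M\rangle|\Lambda-\Lambda'|\,\mathbb P(\mathrm d\omega')\Big)^2\mathbb P(\mathrm d\omega)\le C(R^2h^2+\tau_R),
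$$
$$
\int|\nabla c(Z)-\nabla c(Z')|^2\Lambda'\le C(R^4\delta^2+\tau_R).
$$
The first term of $b_\pi(X(\omega))$ in (6) equals $\int\nabla_1c(Z)\Lambda\,\mathbb P(\mathrm d\omega')$, and the second has the transposed form. These estimates therefore prove the first claim. They also prove the second, since
$$
\mathbf W_1(\Gamma_\pi,\Gamma_{\pi'})\le\int|Z||\Lambda-\Lambda'|+\int|Z-Z'|\Lambda'.
$$

Finally, the law of $Z'$ under $\Lambda$ is admissible for $\mathcal G(\pi')$, and relative entropy decreases under maps. Together with the symmetric statement, this gives
$$
\int\Delta\,\Lambda'\le\mathcal G(\pi')-\mathcal G(\pi)\le\int\Delta\,\Lambda. \tag{15}
$$
By Taylor's formula on $\{M\le R\}$, the outer terms equal $\mathbb E[b_{\pi'}(X')\cdot(X'-X)]$ and $\mathbb E[b_\pi(X)\cdot(X'-X)]$, up to $C(R^2\delta^2+\tau_R)$. The third claim now follows from the first. ∎

We use two consequences.

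*Continuity.* If $X_j\to X$ in $L^2$, then the $|X_j|^2$ are uniformly integrable. Choosing $R$, then $R'$, then $j$ large shows that $b_{\pi_j}(X_j)\to b_\pi(X)$ in $L^2$ and $\mathcal G(\pi_j)\to\mathcal G(\pi)$.

*Random measures.* Apply the lemma conditionally on a $\sigma$-field, and suppose that the unconditional $p$-th moments of $X,X'$ are bounded, with $p>2$. Let $\bar\delta^2=\mathbb E|X-X'|^2$ be the unconditional mean and put $q=1-2/p$. The bound has expectation at most $C(R^2R'^2\bar\delta^2+R^2R'^{2-p}+R^{2-p})$. Taking $R=\max(1,\bar\delta^{-2q/p})$ and $R'=R^{1/q}$, we find that each of the three quantities has expectation at most
$$
C\big(\mathbb E|X-X'|^2\big)^{q^2}. \tag{16}
$$

## Appendix C: Proof of Theorem 1

### C.1 A Weighted Estimate on Paths

For $n\ge0$, let
$$
\mathsf P_n=\tilde\psi(x_{-n})\prod_{i=-n}^n\mathrm k(x_i,x_{i+1})\ \psi(x_{n+1}).
$$
This is the law of the stationary $P$-chain on the sites $-n,\dots,n+1$. In particular, $\mathsf P_0=\Gamma_\star$. The following estimate is of the type studied in [11], but its constant does not depend on $n$.

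**Lemma 3.** There are $\theta\in(0,1)$ and $C$ such that, with $a_i=\theta^{\operatorname{dist}(i,\{0,1\})}$, for all $n$ and all $G\in H^1(\mathsf P_n)$,
$$
\sum_ia_i\int|x_i|^2G^2\,\mathrm d\mathsf P_n\le C\int G^2\,\mathrm d\mathsf P_n+C\sum_ia_i\int|\nabla_iG|^2\,\mathrm d\mathsf P_n. \tag{17}
$$
The embedding $H^1(\mathsf P_n)\subset L^2(\mathsf P_n)$ is compact, and $\Gamma_\star$ satisfies Poincaré and log-Sobolev inequalities.

*Proof.* Choose $\theta$ with $(1-\theta)\mathtt L\le\mathtt m/2$. Let $U_n=-\log\mathsf P_n$ and $\xi=(a_ix_i)_i$. The bond $z=(x_i,x_{i+1})$ contributes to $\xi\cdot\nabla U_n$ at least
$$
\max(a_i,a_{i+1})\big(z\cdot\nabla c-(1-\theta)|z||\nabla c|\big)\ge\max(a_i,a_{i+1})\big(\tfrac{\mathtt m}2|z|^2-2\mathtt L\big).
$$
The two end factors contribute at least $-C$, by Lemma 1. Since $\sum_ia_i\le2/(1-\theta)$,
$$
\xi\cdot\nabla U_n-\nabla\cdot\xi\ge\tfrac{\mathtt m}2\sum_ia_i|x_i|^2-C .
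$$
For $G\in\mathrm C_c^\infty$, integration by parts gives
$$
\int G^2(\xi\cdot\nabla U_n-\nabla\cdot\xi)\,\mathrm d\mathsf P_n=2\int G\,\xi\cdot\nabla G\,\mathrm d\mathsf P_n.
$$
Young's inequality yields (17), which extends to $H^1(\mathsf P_n)$ by density.

The tail control in (17) and Rellich's theorem give compactness, and hence the Poincaré inequality. Now suppose $\int G^2\,\mathrm d\Gamma_\star=1$. Apply the Euclidean log-Sobolev inequality $\int F^2\log F^2\le\int|\nabla F|^2+C$ to $F=G\sqrt{\Gamma_\star}$. Since $|U_0|+|\nabla U_0|^2\le C\langle z\rangle^2$, (17) gives
$$
\int G^2\log G^2\,\mathrm d\Gamma_\star\le C\int|\nabla G|^2\,\mathrm d\Gamma_\star+C.
$$
A defective log-Sobolev inequality and a Poincaré inequality together imply a log-Sobolev inequality [2, Sec. 5.1]. ∎

### C.2 Proof of Theorem 1

**Step 1: reduction to compact support.** We may assume $\mathcal D(\pi)<\infty$, in which case $\pi$ has finite entropy. Let $\pi_j\propto\zeta(\cdot/j)^2\pi$, where $\zeta$ is a smooth cutoff equal to $1$ near the origin. Then $\sqrt{\pi_j}\to\sqrt\pi$ in $H^1$, $\mathrm H(\pi_j)\to\mathrm H(\pi)$, and eventually $\pi_j\le2\pi$.

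Couple $X_j\sim\pi_j$ and $X\sim\pi$ so that $\mathbb P(X_j=X)\to1$. Then $X_j\to X$ in $L^2$. Also $\nabla\log\pi_j(X_j)\to\nabla\log\pi(X)$ in probability with converging $L^2$ norms, and hence in $L^2$. By Lemma 2, $\mathcal E(\pi_j)\to\mathcal E(\pi)$ and $\mathcal D(\pi_j)\to\mathcal D(\pi)$.

We may thus take $\pi$ compactly supported. The marginal constraint $e^{-f}=K(e^g\pi)$ then shows that $e^g\in L^1(\pi)$, and it extends $f$ to a $\mathrm C^1$ function on $\mathbb R^d$. The same holds for $g$. We have
$$
\nabla f(x)=\int\nabla_1c\ \Gamma_\pi(\mathrm dy|x),\qquad b_\pi=\nabla(f+g).
$$

**Step 2: lifting to paths.** Let $\mathsf Q_n$ be the stationary Markov chain on the sites $-n,\dots,n+1$ with pair law $\Gamma_\pi$. By (5),
$$
\frac{\mathsf Q_n}{\mathsf P_n}=w_-(x_{-n})\prod_{i=-n+1}^nw(x_i)\ w_+(x_{n+1}),
$$
where $w=\pi e^{f+g}$, $w_-=\pi e^f/\tilde\psi$ and $w_+=\pi e^g/\psi$. Put $G=\sqrt{\mathsf Q_n/\mathsf P_n}-1\in H^1(\mathsf P_n)$, and write $\|G\|$ for its $L^2(\mathsf P_n)$ norm. At every interior site,
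$$
4\int|\nabla_iG|^2\,\mathrm d\mathsf P_n=\int|\nabla\log w|^2\,\mathrm d\pi=\mathcal D(\pi). \tag{18}
$$
The corresponding terms at the two ends sum to
$$
A:=\int\big(|\nabla\log w_-|^2+|\nabla\log w_+|^2\big)\,\mathrm d\pi<\infty.
$$
This is the Fisher information of $\Gamma_\pi$ relative to $\Gamma_\star$. By (14) and Lemma 3,
$$
\mathcal E(\pi)\le\mathrm{KL}(\Gamma_\pi|\Gamma_\star)\le CA.
$$
It remains to prove that $A\le C\mathcal D(\pi)$.

**Step 3: absorbing the ends.** Set $\Xi(x,y)=\nabla_1c(x,y)+\nabla\log\psi(x)$. It satisfies $|\Xi|\le C\langle z\rangle$ and, by (13), has mean zero under $P(x,\cdot)$. Let $h=\sqrt{\Gamma_\pi/\Gamma_\star}$, write $\|\cdot\|_x$ for the norm of $L^2(P(x,\cdot))$, and put $\bar h(x)=\|h\|_x=\sqrt{\pi/\pi_\star}(x)$. Then, $\pi$-a.e.,
$$
\nabla\log w-\nabla\log w_+=\nabla f+\nabla\log\psi=\bar h^{-2}\int\Xi\,(h^2-\bar h^2)\,P(x,\mathrm dy).
$$
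By the Cauchy–Schwarz inequality, this has modulus at most $2\|\Xi(h-\bar h)\|_x/\bar h$. Moreover, $|\bar h-1|\le\|h-1\|_x$ and $\|\Xi\|_x\le C\langle x\rangle$. Therefore
$$
\int|\nabla\log w-\nabla\log w_+|^2\,\mathrm d\pi\le4\int|\Xi|^2(h-\bar h)^2\,\mathrm d\Gamma_\star\le C\int\langle z\rangle^2(h-1)^2\,\mathrm d\Gamma_\star .
$$
The same bound holds for $w_-$.

By stationarity, the last integral can be evaluated on the middle bond. Indeed, $h(x_0,x_1)^2=\mathbb E_{\mathsf P_n}[(1+G)^2\mid x_0,x_1]$, so the conditional triangle inequality gives
$$
(h-1)^2\le\mathbb E_{\mathsf P_n}[G^2\mid x_0,x_1].
$$
Using (17) and (18), we obtain
$$
A\le4\mathcal D(\pi)+C\int(1+|x_0|^2+|x_1|^2)G^2\,\mathrm d\mathsf P_n\le C_0\big(\mathcal D(\pi)+\|G\|^2+\theta^nA\big),
$$
with $C_0$ independent of $n$ and $\pi$. Fix $n\ge1$ such that $C_0\theta^n\le1/2$. Then
$$
A+\|G\|^2_{H^1(\mathsf P_n)}\le C\big(\mathcal D(\pi)+\|G\|^2\big). \tag{19}
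$$

**Step 4: compactness.** We show that $\|G\|^2\le C\mathcal D(\pi)$, which completes the proof of (7). Suppose otherwise. Then there are compactly supported $\pi_j$ with $\delta_j:=\|G_j\|\in(0,2]$ and $\mathcal D(\pi_j)/\delta_j^2\to0$.

By (19) and Lemma 3, along a subsequence $\delta_j\to\delta\ge0$ and $G_j/\delta_j\to\bar G$ weakly in $H^1(\mathsf P_n)$, strongly in $L^2(\mathsf P_n)$, and almost everywhere. Thus $\|\bar G\|=1$. By (18), $\bar G$ depends only on $x=x_{-n}$ and $y=x_{n+1}$. Two further properties pass to the limit.

First, $1+G_j$ is the product of a function of $x_{-n}$ and a function of the other coordinates. Write down the resulting rank-one identity, subtract $1$ and divide by $\delta_j$. In the limit,
$$
\bar G(x,y)+\bar G(x',y')+\delta\bar G(x,y)\bar G(x',y')
$$
is almost everywhere unchanged when $y$ and $y'$ are exchanged. Hence $\bar G=\alpha(x)+\beta(y)$ if $\delta=0$. If $\delta>0$, then $(1+\delta\bar G)^2=\alpha(x)\beta(y)$ with $\alpha,\beta\ge0$.

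Second, $((1+G_j)^2-1)/\delta_j\to2\bar G+\delta\bar G^2$ in $L^1(\mathsf P_n)$. The signed measure $(2\bar G+\delta\bar G^2)\mathsf P_n$ therefore has total mass zero. It is also shift invariant: deleting the first or the last coordinate gives the same marginal.

In both cases below we use that a function $\beta\in L^2(\pi_\star)$ with $P\beta=\beta$ is constant. This holds because $\Gamma_\star>0$ and
$$
\int(\beta(x)-\beta(y))^2\,\mathrm d\Gamma_\star=2\int\beta(\beta-P\beta)\,\mathrm d\pi_\star.
$$
The same is true for $\tilde P$.

*Case $\delta=0$.* Here $\nabla\alpha,\nabla\beta\in L^2(\pi_\star)$. The Poincaré inequality, applied to truncations, gives $\alpha,\beta\in L^2(\pi_\star)$. Shift invariance reads
$$
\alpha(x)+P\beta(y)=\tilde P\alpha(x)+\beta(y)\quad\text{a.e.}
$$
So $P\beta-\beta$ and $\tilde P\alpha-\alpha$ are constants, and integrating against $\pi_\star$ shows that they vanish. Hence $\bar G$ is constant. As its mean is zero, this contradicts $\|\bar G\|=1$.

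*Case $\delta>0$.* Here $\alpha(x)\beta(y)\mathsf P_n$ is a shift-invariant probability measure, so
$$
\alpha(x)P\beta(y)=\tilde P\alpha(x)\beta(y)<\infty\quad\text{a.e.}
$$
Neither $\alpha$ nor $\beta$ is zero a.e., so $P\beta$ and $\tilde P\alpha$ are positive and a.e. finite. It follows that $\alpha,\beta>0$ a.e., and that $P\beta=\mu\beta$ and $\tilde P\alpha=\mu\alpha$ for some $\mu\in(0,\infty)$.

We do not yet know that $\beta$ is integrable, so we use recurrence. The Markov kernel $P(x,\mathrm dy)\beta(y)/(\mu\beta(x))$ preserves $\alpha\beta\pi_\star$, which has finite mass $\mu^{-2n-1}$. Let $B$ be a set of positive measure on which $\alpha$ and $\beta$ are bounded. The associated stationary chain lies in $B$ at both times $0$ and $\ell$ with probability at most $C\mu^{-\ell}$. By Poincaré recurrence and the Borel–Cantelli lemma, these probabilities are not summable. Thus $\mu\le1$.

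For every $t>0$ we now have $P(\beta\wedge t)\le\beta\wedge t$. Equality holds because $\pi_\star$ is invariant, so $\beta\wedge t$ is constant. Hence $\beta$ is constant, and likewise $\alpha$. Since $1+\delta\bar G$ is nonnegative with norm $1$, we get $\bar G=0$, again a contradiction.

**Step 5: the strongly convex case.** Suppose that $\nabla^2c\succeq\kappa\,\mathrm{Id}$. Let $\mathsf P_n'$ be the probability density obtained from $\mathsf P_n$ by replacing both end factors with $e_\kappa=e^{-\kappa|\cdot|^2/2}$. It is $2\kappa$-strongly log-concave. Its normalizing constant $\int e_\kappa K^{2n+1}e_\kappa$ has a finite positive limit, by the spectral gap of $K$.

For fixed compactly supported $\pi$, we have $\mathrm{KL}(\mathsf Q_n|\mathsf P_n')=(2n+1)\mathcal E(\pi)+O(1)$. The relative Fisher information is $2n\mathcal D(\pi)+O(1)$. By the Bakry–Émery criterion [2, Sec. 5.7], the former is at most $1/(4\kappa)$ times the latter. Letting $n\to\infty$ gives $4\kappa\mathcal E\le\mathcal D$. ∎

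## Appendix D: Proof of Proposition 2

We use the following standard fact. Let $\varrho_t$ be continuous in $\mathcal P_2$ and solve $\partial_t\varrho_t=\Delta\varrho_t+\nabla\cdot(\varrho_t\beta_t)$. Suppose that $\varrho_0$ has finite entropy and $\int_0^T\!\int|\beta_t|^2\,\mathrm d\varrho_t\,\mathrm dt<\infty$ for all $T$. Then the Fisher information of $\varrho_t$ is locally integrable in time [3, Sec. 7.4]. Consequently [1, Secs. 8.3, 10.1 and 10.4], the curve is absolutely continuous in $\mathcal P_2$ with velocity $v_t=-\nabla\log\varrho_t-\beta_t$. Its entropy is absolutely continuous, with
$$
-\frac{\mathrm d}{\mathrm dt}\mathrm H(\varrho_t)=\int\nabla\log\varrho_t\cdot v_t\,\mathrm d\varrho_t. \tag{20}
$$

This applies to any solution of (8). By the superposition principle [1, Thm. 8.2.1], $\pi_t$ is the law of a process with $\dot X_t=v_t(X_t)$. The map $t\mapsto X_t$ is absolutely continuous, and a.e. differentiable, in $L^2$.

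By (15), $\mathcal G(\pi_t)$ is absolutely continuous. Apply the upper bound in (15) with $X=X_t$ and $X'=X_{t+\epsilon}$, for both signs of $\epsilon$. This identifies the derivative a.e. as $\int b_{\pi_t}\cdot v_t\,\mathrm d\pi_t$. Adding (20) gives
$$
\frac{\mathrm d}{\mathrm dt}\mathcal E(\pi_t)=-\mathcal D(\pi_t).
$$
Theorem 1, Grönwall's lemma and Proposition 1 give the two bounds.

For existence, consider the scheme
$$
X_t=X_{n\gamma}-(t-n\gamma)\,b_{\mathrm{Law}(X_{n\gamma})}(X_{n\gamma})+\sqrt2(B_t-B_{n\gamma}),\qquad t\in[n\gamma,(n+1)\gamma].
$$
The $L^p$ bound on $b_\pi$ and Grönwall's lemma bound the $p$-th moments on finite intervals, uniformly in $\gamma\le1$. On such intervals the laws lie in a compact subset of $\mathcal P_2$ and are uniformly $1/2$-Hölder in time. A subsequence therefore converges locally uniformly as $\gamma\to0$. For $\zeta\in\mathrm C_c^\infty$, the map $\pi\mapsto\int\nabla\zeta\cdot b_\pi\,\mathrm d\pi$ is continuous on $\mathcal P_2$, by Lemma 2. Hence the limit solves (8). ∎

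## Appendix E: Proof of Theorem 2

Interpolate (10) by
$$
\mathbf X_t=X_n^{1:N}-(t-n\gamma)\,b(X_n^{1:N})+\sqrt2(\mathbf B_t-\mathbf B_{n\gamma}),\qquad t\in[n\gamma,(n+1)\gamma],
$$
where $b=(b^i)_{i\le N}$. The law $\varrho_t$ of $\mathbf X_t$ is exchangeable. Constants below do not depend on $N$, $\gamma$ or $t$.

### E.1 Moments

**Lemma 4.** Assumption 2($p$) holds for $p=2+\mathtt m/(4\mathtt L)$. For any $p>2$ for which it holds and any $\pi_0\in\mathcal P_p$, we have $\mathbb E\langle\mathbf X_t^1\rangle^p\le C$ for all $t$, all $N$ and all $\gamma\le\gamma_0$.

*Proof.* Let $\epsilon=\mathtt m/(4\mathtt L)$. The inequality $t(1-t^\epsilon)\le\epsilon$ on $[0,1]$ gives $|x|(\langle z\rangle^\epsilon-\langle x\rangle^\epsilon)\le\epsilon\langle z\rangle^{1+\epsilon}$, and likewise for $y$. For $p=2+\epsilon$, the left side in Assumption 2 is therefore at least
$$
\langle z\rangle^\epsilon(\mathtt m|z|^2-\mathtt L)-2\epsilon\mathtt L\langle z\rangle^p\ge\tfrac{\mathtt m}4\langle z\rangle^p-C.
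$$

For the second claim, let $W=\langle\cdot\rangle^p$. Since $S$ is doubly stochastic,
$$
\sum_i\nabla W(x^i)\cdot b^i\ge p\,\mathtt m_p\sum_iW(x^i)-CN,\qquad\sum_i|b^i|^p\le C\sum_iW(x^i).
$$
Also $W(x+h)\le W(x)+\nabla W(x)\cdot h+C(\langle x\rangle^{p-2}|h|^2+|h|^p)$. By Hölder's inequality, $M_n=\mathbb EW(X_n^1)\ge1$ satisfies
$$
M_{n+1}\le(1-p\,\mathtt m_p\gamma+C\gamma^2)M_n+C\gamma M_n^{1-2/p}.
$$
For small $\gamma$, Young's inequality gives $M_{n+1}\le(1-\mathtt m_p\gamma)M_n+C\gamma$, so $M_n$ is bounded. The bound at intermediate times follows from the formula for $\mathbf X_t$. ∎

### E.2 Conditional Laws

Theorem 1 gives no information about an empirical measure, whose entropy is $-\infty$. Following Wang [19], we apply it to successive conditional laws. The next lemma replaces the regularity assumptions on the interaction that are used there.

**Lemma 5.** Let $\mathbb E|X|^p\le M$, and let $\mu,\nu$ be the conditional laws of $X$ given $\sigma$-fields $\mathcal A\subset\mathcal B$, respectively. Then
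$$
\mathbb E|b_\mu(X)-b_\nu(X)|^2+\mathbb E\mathbf W_1(\Gamma_\mu,\Gamma_\nu)^2+|\mathbb E\mathcal G(\mu)-\mathbb E\mathcal G(\nu)|\le C_M\big(\mathbb E\mathbf W_2(\mu,\nu)^2\big)^{q^2}.
$$

*Proof.* On an extension of the probability space, choose $Y$ so that, given $\mathcal B$, the pair $(Y,X)$ is a $\mathbf W_2$-optimal coupling of $(\mu,\nu)$. Given $\mathcal A$, the same pair is a coupling of $\mu$ with itself. We apply (16) under both conditionings.

Conditioning on $\mathcal B$ bounds the $\mathbf W_1$ term and $\mathbb E|b_\mu(Y)-b_\nu(X)|^2$. Conditioning on $\mathcal A$ bounds $\mathbb E|b_\mu(Y)-b_\mu(X)|^2$. Together these bound the first term.

Finally, let $T=\mathbb E[b_\mu(Y)\cdot(X-Y)]$. Conditioning on $\mathcal B$ bounds $|\mathbb E\mathcal G(\nu)-\mathbb E\mathcal G(\mu)-T|$, and conditioning on $\mathcal A$ bounds $|T|$. ∎

For a law $\varrho$ of $X^{1:N}$, with empirical measure $\pi^N$, define
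$$
\mathcal E_N(\varrho)=\mathbb E\mathcal G(\pi^N)-\frac1N\mathrm H(\varrho),\qquad\mathcal D_N(\varrho)=\frac1N\int|\nabla\log\varrho+b|^2\,\mathrm d\varrho,
$$
with $\mathcal D_N=\infty$ if $\sqrt\varrho\notin H^1$. Put $\eta_N=N^{-sq^3}$.

**Lemma 6.** Let $\varrho$ be exchangeable, with finite entropy and $\mathbb E|X^1|^p\le M$. There are constants $C,C'$, depending on $M$, such that for all $\epsilon\in(0,1)$,
$$
\mathbb E\mathbf W_1(\Gamma_{\pi^N},\Gamma_\star)^2\le C\mathcal E_N(\varrho)+C'\eta_N,\qquad2\rho\,\mathcal E_N(\varrho)\le(1+\epsilon)\mathcal D_N(\varrho)+C'\eta_N/\epsilon .
$$

*Proof.* Let $\mathcal F_i=\sigma(X^1,\dots,X^i)$. Let $\nu_i$ be the conditional law of $X^i$ given $\mathcal F_{i-1}$, and let $\mu_i$ be the empirical measure of $X^i,\dots,X^N$. By exchangeability, the conditional law of $X^i$ given $\pi^N$ is $\pi^N$. Its conditional law given both $\pi^N$ and $\mathcal F_{i-1}$ is $\mu_i$. Lemma 5 thus applies to the pairs $(\pi^N,\mu_i)$ and $(\nu_i,\mu_i)$. We first estimate their distances.

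Let $\bar\pi$ be the law of $X^1$ and let $B$ be a Borel set. Given $\pi^N$, any $\ell$ of the particles form a sample without replacement. The proportion of them in $B$ therefore differs from $\pi^N(B)$ by at most $(\bar\pi(B)/\ell)^{1/2}$ in $L^2$. Furthermore, $\nu_i(B)=\mathbb E[\mu_i(B)\mid\mathcal F_{i-1}]$. It is thus at least as close to $\mu_i(B)$ in $L^2$ as the proportion of $X^1,\dots,X^{i-1}$ in $B$. Hence
$$
\mathbb E|\mu_i(B)-\nu_i(B)|+\mathbb E|\mu_i(B)-\pi^N(B)|\le C\Big(\frac{\bar\pi(B)}{\min(i,N+1-i)}\Big)^{1/2},
$$
the case $i=1$ being trivial. The average over $i$ is at most $C(\bar\pi(B)/N)^{1/2}$.

For probability measures on $[-R,R]^d$, with dyadic partitions $\mathcal Q_j$ into $2^{jd}$ cubes, [20, Prop. 1] gives
$$
\mathbf W_2(\mu,\nu)^2\le CR^2\Big(4^{-J}+\sum_{j=1}^J4^{-j}\sum_{B\in\mathcal Q_j}|\mu(B)-\nu(B)|\Big).
$$
Apply this to the projections of our measures onto the cube. Projecting costs at most $CR^{2-p}$ in expectation. By the Cauchy–Schwarz inequality, the inner sum has averaged expectation at most $C2^{jd/2}N^{-1/2}$. Taking $2^J$ of order $N^{1/d}$ and $R=N^{s/p}$, we get
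$$
\frac1N\sum_i\mathbb E\big[\mathbf W_2(\mu_i,\nu_i)^2+\mathbf W_2(\mu_i,\pi^N)^2\big]\le C(R^2N^{-s}+R^{2-p})\le CN^{-sq}.
$$
Lemma 5 and the concavity of $t\mapsto t^{q^2}$ now give
$$
\frac1N\sum_i\Big\{\mathbb E|b^i-b_{\nu_i}(X^i)|^2+\mathbb E\mathbf W_1(\Gamma_{\pi^N},\Gamma_{\nu_i})^2+|\mathbb E\mathcal G(\pi^N)-\mathbb E\mathcal G(\nu_i)|\Big\}\le C\eta_N. \tag{21}
$$

By the chain rule, $\mathrm H(\varrho)=\sum_i\mathbb E\mathrm H(\nu_i)$. Thus
$$
\Big|\mathcal E_N(\varrho)-\frac1N\sum_i\mathbb E\mathcal E(\nu_i)\Big|\le C\eta_N.
$$
The first claim follows from this estimate, (21), and Proposition 1 applied to each $\nu_i$.

For the second, suppose that $\mathcal D_N(\varrho)<\infty$. Then $\nabla\log\nu_i(X^i)=\mathbb E[\nabla_i\log\varrho\mid\mathcal F_i]$, and $b_{\nu_i}(X^i)$ is $\mathcal F_i$-measurable. By the inequalities of Jensen and Young,
$$
\mathbb E\mathcal D(\nu_i)\le\mathbb E|\nabla_i\log\varrho+b_{\nu_i}(X^i)|^2\le(1+\epsilon)\mathbb E|\nabla_i\log\varrho+b^i|^2+\frac2\epsilon\mathbb E|b^i-b_{\nu_i}(X^i)|^2 .
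$$
Apply Theorem 1 to each $\nu_i$, average over $i$, and use (21). ∎

### E.3 Proof of Theorem 2

The function $N\mathcal G(\pi^N)$ is the minimum of $\sum_{i,j}S_{ij}\big(c(x^i,x^j)+\log(NS_{ij})\big)$ over doubly stochastic matrices. The minimizer is unique, so by Danskin's theorem this function is $\mathrm C^1$. Its gradient is $b$, which has linear growth.

We use the interpolation argument of [18]. The law $\varrho_t$ solves the Fokker–Planck equation of Appendix D with $\beta_t(x)=\mathbb E[b(X_n^{1:N})\mid\mathbf X_t=x]$. By (20), for a.e. $t$,
$$
\begin{aligned}
\frac{\mathrm d}{\mathrm dt}\mathcal E_N(\varrho_t)&=-\frac1N\int(\nabla\log\varrho_t+b)\cdot(\nabla\log\varrho_t+\beta_t)\,\mathrm d\varrho_t\\
&\le-(1-\epsilon)\mathcal D_N(\varrho_t)+\frac1{4\epsilon N}\mathbb E|b(\mathbf X_t)-b(X_n^{1:N})|^2 .
\end{aligned}
$$
Let $I$ be an independent uniform index. By Lemma 4, $\mathbb E|\mathbf X_t^I-X_n^I|^2\le C\gamma$. Applying (16) to this pair, conditionally on all the particles, bounds the last term by $C\gamma^{q^2}/\epsilon$.

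Choose $\epsilon$ such that $\rho(1-\epsilon)/(1+\epsilon)=\rho'$. Lemmas 4 and 6 give
$$
\frac{\mathrm d}{\mathrm dt}\mathcal E_N(\varrho_t)\le-2\rho'\mathcal E_N(\varrho_t)+C(\eta_N+\gamma^{q^2}).
$$
Using the product coupling in (4) shows that $\mathcal E_N(\varrho_0)\le C\int\langle x\rangle^2\,\mathrm d\pi_0-\mathrm H(\pi_0)$. Grönwall's lemma and the first bound of Lemma 6 yield (12). ∎

## Appendix F: Proof of Proposition 3

For small $\varepsilon$ we have $\int\chi\,\mathrm d\pi^N>0$, so the normalization $N^{-1}\sum_i\chi(X^i)u_i=1$ is possible. Testing $\Gamma_{\pi^N}-\Gamma_\star$ against $\chi(x)\chi(y)/\mathrm k(x,y)$ gives
$$
\frac1N\sum_j\chi(X^j)v_j=\int\chi\psi+O(\varepsilon). \tag{22}
$$

For $R\ge1$, let $\zeta_R$ be a $1$-Lipschitz cutoff with values in $[0,1]$, equal to $1$ on $\{|y|\le R\}$ and to $0$ on $\{|y|\ge R+1\}$. For $x_0\in\operatorname{supp}\chi$, consider
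$$
\Phi(x,y)=\chi(x)\zeta_R(y)\frac{\mathrm k(x_0,y)}{\mathrm k(x,y)}.
$$
On its support, $|c(x,y)-c(x_0,y)|\le C\langle y\rangle$. Its Lipschitz constant is therefore at most $e^{CR}$, and
$$
\hat\psi(x_0)\ge\int\Phi\,\mathrm d\Gamma_{\pi^N}\ge K(\zeta_R\psi)(x_0)-e^{CR}\varepsilon\ge\psi(x_0)-Ce^{-R^2/C}-e^{CR}\varepsilon .
$$
Taking $R$ to be a large multiple of $\sqrt{\log(1/\varepsilon)}$ gives $\hat\psi\ge\psi-C\varepsilon^\vartheta$ on $\operatorname{supp}\chi$. The transposed argument and (22) give $N^{-1}\sum_iu_i\mathrm k(X^i,\cdot)\ge\tilde\psi-C\varepsilon^\vartheta$ on the same set.

Put $\alpha_i=\psi(X^i)u_i$ and $\beta_i=\tilde\psi(X^i)v_i$. Since $S$ is doubly stochastic, $\alpha_i=\psi(X^i)/\hat\psi(X^i)$, and an analogous formula holds for $\beta_i$. The two lower bounds thus give
$$
0\le\alpha_i,\beta_i\le1+C\varepsilon^\vartheta\qquad\text{whenever }X^i\in\operatorname{supp}\chi .
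$$
On the other hand, the normalization, (22) and $\mathbf W_1(\pi^N,\pi_\star)\le\varepsilon$ give
$$
\frac1N\sum_i\frac\chi\psi(X^i)(\alpha_i-1)=O(\varepsilon),\qquad\frac1N\sum_i\frac\chi{\tilde\psi}(X^i)(\beta_i-1)=O(\varepsilon).
$$
Using $|t|=2t_+-t$, we conclude that
$$
\frac1N\sum_i\chi(X^i)\big(|\alpha_i-1|+|\beta_i-1|\big)\le C\varepsilon^\vartheta.
$$
This proves the bound for $\hat\psi$. Finally,
$$
\hat\lambda=\frac1N\sum_i\frac\chi{\pi_\star}(X^i)\,\alpha_i\beta_i=\int\frac\chi{\pi_\star}\,\mathrm d\pi^N+O(\varepsilon^\vartheta)=1+O(\varepsilon^\vartheta),
$$
which is the claim for $\hat\lambda$, since $\lambda_\star=1$. ∎
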